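# From Steep Time Horizons to a Non-equilibrium Steady State with No Local Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of the simulated time horizon in a conservative parallel simulation with Poisson arrivals, on a ring of $L$ processing elements carrying one site each. We consider surfaces whose local slopes are bounded and bounded away from zero, and which on large scales rise and then fall with slope greater than one, in units of the mean time increment. The logarithm of the probability of finding the horizon close to such a surface is of order $-LS$, up to an error $O(L)$, where $S$ is the Shannon entropy of the spacings between its local minima. Surfaces with the same Edwards-Wilkinson energy thus have weights ranging from $e^{-O(L)}$ to $e^{-\Theta(L\ln L)}$. Consequently the steady state has neither a Hamiltonian with summable interactions nor a macroscopic large-deviation functional that is local in the slope. The main estimate fails for every slope below one.

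---

A parallel discrete-event simulation distributes an asynchronous system over many processing elements (PEs), each with its own simulated time. In Lubachevsky's conservative scheme [1], a PE works only when its time is behind those of its neighbors. Korniss, Toroczkai, Novotny, and Rikvold [2] viewed these times as a growing surface, the time horizon, whose local minima are the working PEs. For a ring, their simulations and coarse-graining indicate Kardar-Parisi-Zhang growth and a steady state described at large scales by the Edwards-Wilkinson (EW) Hamiltonian, $\int dx\,(\partial_x\tau)^2$ [3]. They inferred finite-size effects from the single-step model [4], in which all surfaces with slopes $\pm1$ are equally likely. One might hope to make this description exact by adding further local terms to the EW Hamiltonian.

In this Letter we prove that no such improvement exists, and we determine the order of magnitude of the nonlocal term that prevents it. The mechanism is that a local minimum can appear only at or next to an earlier one. On a hillside of slope greater than one, it is improbable both to move a minimum and to hold it in place. The minima must therefore be delivered to their positions along a branching tree. As with an optimal search tree [5], the cost is an entropy.

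The rigorous results we know of concern an equivalent ballistic deposition process and its relatives. They include bounds on the growth rate on rings [6], laws of large numbers [7], the existence of a stationary law on the infinite lattice [8], and a linear variance bound [9]. They do not estimate the weights of surfaces, and the EW description has remained the working picture of the horizon [10]. Nonlocal steady states are known for exclusion processes driven at the boundaries [11] and for three-species models on a ring [12], in both cases through exact solutions. The time horizon is translation invariant, has a single slope field, and has no known exact solution.

Here each site $x$ of a ring of $L\ge3$ sites carries an independent Poisson process of rate one, whose points we call events. Let $\tau_x(t)$ be the time of the first event at $x$ not executed before parallel step $t$. Then

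$$
\tau_x(t+1)=\tau_x(t)+\Theta\big(\tau_{x-1}(t)-\tau_x(t)\big)\,\Theta\big(\tau_{x+1}(t)-\tau_x(t)\big)\,\eta_x(t),\tag{1}
$$

where $\Theta$ is the step function and the $\eta_x(t)$ are independent exponential variables of mean one. We write $\pi$ for the steady-state law of the horizon modulo additive constants. Its existence is checked below.

For a surface $f$, let $[f]_\epsilon$ be the set of horizons with $\max_x|\tau_x-f_x-b|\le\epsilon$ for some constant $b$. If consecutive local minima of $f$ are separated by distances $g_1,g_2,\dots$, which sum to $L$, put

$$
S(f)=\sum_j\frac{g_j}{L}\ln\frac{L}{g_j}.\tag{2}
$$

Given $0<s\le a$, a *ramp* on an arc is a function whose increments all lie in $[s,a]$ or all lie in $[-a,-s]$. We call $f$ *$s$-steep* if the ring can be cut into two arcs, on each of which $f$ is within $L^{2/3}$ of a ramp. Throughout, $c$ and $C$ denote positive constants that depend only on $s$, $a$, and $\epsilon$.

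**Theorem 1.** *Let $\epsilon>0$ and suppose that $3\epsilon\le|f_x-f_{x-1}|\le a$ for all $x$. Then*

$$
-\ln\pi([f]_\epsilon)\le CL\,\big(S(f)+1\big).\tag{3}
$$

*If $f$ is also $s$-steep with $s>1$, then*

$$
-\ln\pi([f]_\epsilon)\ge L\,\big(cS(f)-C\big).\tag{4}
$$

The bound (4) comes from an estimate that also applies to part of the ring and at coarser resolution. Take an arc $A$ of $n\le L$ sites, a ramp $F$ on $A$, a tolerance $B\ge n^{2/3}$, and a nonempty set of sites $M$. Let $d(x)$ be the distance from $x$ to $M$. Let $E$ be the set of horizons such that $|\tau_x-F_x-b|\le B$ on $A$ for some $b$, and every site of $M$ is within distance $B$ of a local minimum.

**Theorem 2.** *If $s>1$, then, with $\ln_+=\max(\ln,0)$,*

$$
-\ln\pi(E)\ge c\sum_{x\in A}\ln_+\frac{n}{B+d(x)}-Cn.\tag{5}
$$

**Theorem 3.** *If $0<s<1$ and $a=1$, then (5) is false. For all large $L$ there are $A$, $F$, $B$, and $M$ for which the sum in (5) is at least $cL\ln L$, while $\pi(E)\ge e^{-CL}$.*

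To see what these bounds exclude, let $8k$ divide $L$. Let the first half of a surface $f^{(k)}$ consist of $k$ equal teeth. Each tooth rises with slope $3$ over three quarters of its length and falls with slope $-3$ over the rest. The second half is the mirror image of the first. Then $S(f^{(k)})=\ln 2k$, and with absolute constants,

$$
L(c\ln k-C)\le-\ln\pi\big([f^{(k)}]_\delta\big)\le CL(1+\ln k),\qquad 1\le\delta\le\frac{L}{8k}.\tag{6}
$$

The right inequality is (3) with $\epsilon=1$. For the left one, each valley is more than $2\delta$ deep, so every horizon in $[f^{(k)}]_\delta$ has a local minimum in each valley. Apply (5) to the first half of the ring, with a ramp of slope $3/2$, $M=A$, and $B=\max(L/k,L^{2/3})$.

Every $f^{(k)}$ has $L/2$ slopes $+3$ and $L/2$ slopes $-3$. These surfaces have the same EW energy and, after rescaling the heights, the same weight in the single-step model. Equation (6) therefore has two consequences.

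(i) Suppose the slopes had a density proportional to $e^{-\mathcal H_L}$. The sets $[f^{(1)}]_1$ and $[f^{(L/8)}]_1$ have equal volume, so for large $L$ the function $\mathcal H_L$ must vary by at least $cL\ln L$ among surfaces with slopes bounded by $5$. This excludes every Hamiltonian whose interactions per site are absolutely summable on bounded slopes, uniformly in $L$. Since $S\le\ln L$, Eq. (3) shows that the order $L\ln L$ cannot be exceeded by the surfaces of Theorem 1.

(ii) Fix $k$, let $L\to\infty$ at fixed $\delta/L$, and then let $\delta/L\to0$. A macroscopic large-deviation functional $\int dx\,\Phi(\partial_x\tau)$ would give the same cost per site for every $k$. By (6), that cost is finite for $k=1$ and unbounded in $k$. Hence no such $\Phi$ exists.

We now collect the elementary tools for the proofs. A *chain* is a sequence of events with increasing times, in which consecutive events lie on equal or adjacent sites. The *depth* of an event is the length of the longest chain ending in it. An event is executed as soon as all earlier events on its own and the adjacent sites have been executed. Thus an event of depth $t$ is executed at step $t$, and $\tau_x(t)$ is the time of the first event at $x$ of depth at least $t$. Each event of depth $t$ ends a chain with depths $1,\dots,t$.

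Let the *height* $h_x(\theta)$ be the depth of the last event at $x$ up to simulated time $\theta$. An event at $x$ acts by

$$
h_x\to1+\max(h_{x-1},h_x,h_{x+1}),\tag{7}
$$

which is the deposition rule of Ref. [6].

To construct $\pi$, list the sites of all events in time order. They are independent and uniform. Whenever $L,L-1,\dots,1,2,\dots,L$ occur consecutively, the middle event is joined by a chain to every other event. At the step that executes it, the horizon consists of that event and the next $L-1$. These steps cut the evolution of the slopes into identically distributed cycles of finite mean length, each independent of all but the adjacent ones. So the long-run fraction of steps spent in a set exists and is independent of the initial state. This fraction is $\pi$.

Suppose that, whatever the initial heights, an interval of simulated time of length $D$ produces with probability at least $p$ an event whose depth $t$ exceeds those heights and satisfies $\tau(t)\in G$. Events arrive at total rate $L$, and every step executes at least one. Repeating the trial in successive intervals gives

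$$
\pi(G)\ge p/(LD).\tag{8}
$$

The rightward *ray* from $(x,\theta)$ goes to the first event at $x+1$ after $\theta$, then to the first subsequent event at $x+2$, and so on. Leftward rays are defined likewise. No event at $x\pm1$ later than $\tau_x(t)$ is executed before step $t$. Hence, *if $\tau_x(t)\le\theta$, the horizon $\tau(t)$ lies on or below both rays from $(x,\theta)$.* The time $\Gamma_m$ that a ray takes to cross $m$ sites is a sum of $m$ unit exponentials, so

$$
\Pr(\Gamma_m\ge vm)\le e^{-m\psi(v)},\qquad \psi(v)=v-1-\ln v,\quad v>1.\tag{9}
$$

Finally, the usual path count [7,9] bounds the expected number of chains of $m$ events, on $n$ given sites and in a given time interval of length $D$, by

$$
n\,3^{m}D^m/m!\le n\,(3eD/m)^m.\tag{10}
$$

First we prove Theorem 2. By reflection, take $F$ increasing, with $A=\{1,\dots,n\}$ and $F_1=0$. We may assume that $n$ is large and $B\le n$, since otherwise (5) is trivial. After enlarging $B$ by at most $2$, we may take $B$ and the offset $b$ to be integers. Put $v=(1+s)/2$ and fix integers

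$$
W\ge\max\Big(4,\frac{s+4}{s-v}\Big),\qquad K\ge1+800aW.
$$

We look back from a late step $t$ in stages $j=0,1,\dots$. Stage $j$ has the scales

$$
r=K^jB,\qquad w=Wr,\qquad \alpha=8aw,\qquad R=Kr,
$$

and consists of the steps $t-R,\dots,t-r-1$. Different stages are disjoint.

In a given stage, the *window* of a site $x$ is $Q=[x-2w,x+2w]$, and its *sides* are $[x-2w,x-w]$ and $[x+w,x+2w]$. Let $X_j$ be the set of sites with $d(x)\le r$ and $Q\subset A$. Choose greedily at least $|X_j|/(5w)$ of their windows that are disjoint, and give each the weight $w$. Let $\Omega$ be the total weight of the chosen windows of all stages. Stages without windows are ignored.

With $p_x=\min(x,n+1-x)$, a site belongs to $X_j$ whenever $B+d(x)\le K^jB<p_x/(2W)$. The number of such $j$ is at least

$$
\frac1{\ln K}\Big[\ln_+\frac{n}{B+d(x)}-\ln\frac{2WKn}{p_x}\Big].
$$

Since $\sum_x\ln(n/p_x)\le Cn$, we obtain

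$$
c\sum_{x\in A}\ln_+\frac n{B+d(x)}-Cn\le\Omega\le Cn\ln n.\tag{11}
$$

It suffices to show that $\pi(E)\le Cn^2e^{-c\Omega}$, and we may assume $\Omega>0$.

Call step $t$ *regular* if, for the scale $r$ of each stage, every $r$ consecutive sites of $A$ include a site $z$ with

$$
\tau_z(t-r)\ge\tau_z(t)-2r.\tag{12}
$$

In $r$ steps a site advances by at most the sum of its next $r$ increments, and these sums are independent. By (9), a step is irregular with probability at most $n^2e^{-\psi(2)n^{4/3}}\le e^{-\Omega}$.

For a window centered at $x$, put $\ell=F_x+b$. We consider three things that may happen in it.

- A *sweep*: every site of one side $[z,z+w]$ is updated during the stage, and $\tau_{z'}(t-r)-\tau_z(t-r)\ge vw$ for some $z'$ in that side.
- A *wall*: a ray started from a site of $Q$ at time $\ell-2\alpha$ or $\ell-3\alpha$ takes time at least $\alpha$ to reach the end of $Q$.
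- A *rush*: the rectangle $Q\times[\ell-3\alpha,\ell+\alpha]$ contains a chain of $R-r$ events.

We claim that if $\tau(t)\in E$ with offset $b$ and $t$ is regular, then every chosen window has a sweep, a wall, or a rush made of events executed during its stage.

Suppose first that a side $[z,z+w]$ is entirely updated. Choose $z'$ satisfying (12) among its last $r$ sites. Since $B\le r$ and $\tau_z(t-r)\le\tau_z(t)$,

$$
\tau_{z'}(t-r)-\tau_z(t-r)\ge s(w-r)-2B-2r\ge vw,
$$

so there is a sweep.

Suppose instead that each side has a site that is not updated, and that there is no wall. By the ray property, a horizon that is at most $\ell-i\alpha$ somewhere in $Q$, with $i=2$ or $3$, is below $\ell-(i-1)\alpha$ throughout $Q$. A site of $Q$ satisfying (12) has $\tau_z(t-r)\ge\ell-2aw-3r\ge\ell-\alpha$. Therefore $\tau(t-r)>\ell-2\alpha$ throughout $Q$. A site that is not updated has the same value at step $t-R$, so

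$$
\tau(t-R)>\ell-3\alpha\quad\text{throughout }Q.\tag{13}
$$

Now $\tau(t)$ has a local minimum within $d(x)+B\le2r$ of $x$. Follow a longest chain backward from its pending event. At depth $t-r$ the chain is within $3r<w$ of $x$. Its events of depths $t-R,\dots,t-r-1$ cannot reach the two sites that are not updated, so they lie in $Q$. Their times exceed $\ell-3\alpha$ by (13), and are below $\tau(t)\le\ell+\alpha$. They form a rush, which proves the claim.

Thus one of the three types occurs in windows of total weight at least $\Omega/3$. The rushes just found are pairwise disjoint, because they have different depths or lie in disjoint windows. We next bound the probability that each type occurs in all windows of a prescribed family.

For sweeps, condition on the evolution up to $\tau(t-R)$. At each site $y$, replace the events up to time $\tau_y(t-R)$ by an independent Poisson sample. The resulting clocks are conditionally independent Poisson processes. If $y$ is updated during the stage, then $\tau_y(t-R)<\tau_{y-1}(t-r)$. In a sweep, the rightward ray from $(z,\tau_z(t-r))$ lies on or above $\tau(t-r)$, so the replacement does not affect it on that side. This ray starts at one of the first $R$ events at $z$ after $\tau_z(t-R)$, and takes time at least $vw$ to cross the side. By (9), such a ray exists on one of the two sides with conditional probability at most $2Re^{-w\psi(v)}$. These bounds multiply over the disjoint windows of a stage. They also multiply over stages, since a sweep is decided by the end of its stage.

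For walls, fix $b$ large enough that all the rectangles lie at positive times. By (9), a wall has probability at most $4|Q|\Pr(\Gamma_{4w}\ge8w)\le20we^{-w}$. It depends only on the events $(z,\theta)$ in $Q\times[\ell-3\alpha,\ell-\alpha]$, for which

$$
3\alpha/4\le F_z+b-\theta\le13\alpha/4.
$$

Since $K\ge5$, these bands are disjoint for different stages. All the walls are therefore independent.

For rushes, again fix $b$. As $R-r\ge100\alpha$, Eq. (10) bounds the expected number of rushes in a window by $5we^{-w}$. The expected number of tuples of distinct Poisson points in a set equals the product measure of that set [13]. The expected number of families of pairwise disjoint rushes is thus at most the product of these bounds.

Since $w\ge n^{2/3}$, each of the three bounds is at most $e^{-cw}$ per window. There are at most $2^{\Omega/n^{2/3}}$ families of windows. Each type therefore reaches weight $\Omega/3$ with probability at most $e^{-c\Omega}$. This holds at fixed $t$ for sweeps, and at fixed $b$ for walls and disjoint rushes.

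It remains to convert the bounds at fixed $b$ into frequencies of steps. A step at which $E$ holds with offset $b$ executes an event in the band $\{(x,\theta):x\in A,\ |\theta-F_x-b|\le B\}$. The number of events in this band is Poisson with mean at most $Cn^2$. By the Cauchy-Schwarz inequality, offset $b$ contributes on average at most $Cn^2e^{-c\Omega}$ steps of the wall or rush type. During the first $N$ steps, $-B\le b\le\tau_1(N)+B\le2N$ for all large $N$, almost surely. The finitely many small offsets contribute a bounded number of steps on average. Dividing by $N$, and adding the sweeps and the irregular steps, gives $\pi(E)\le Cn^2e^{-c\Omega}$. With (11), this proves Theorem 2.

Next we prove Theorem 1. Let $M$ be the set of local minima of $f$. In a gap of length $g$ we have $1+d(x)\le g$, and each value of $d$ occurs at most twice. Since $\sum_{i=1}^g\ln(g/i)\le g$,

$$
LS(f)\le\sum_x\ln\frac{L}{1+d(x)}\le L\big(S(f)+2\big).\tag{14}
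$$

All horizons in $[f]_\epsilon$ have the same local minima as $f$. If $f$ is steep, one of its two arcs carries at least half of the sum in (14). Apply (5) to that arc with $B=L^{2/3}+\epsilon$. The inequalities

$$
\ln\frac{L}{B+d}\ge\frac13\ln\frac{L}{1+d}-C,\qquad n\ln\frac Ln\le L
$$

then give (4).

For (3) we build the surface, starting from arbitrary heights at simulated time zero. Put $\beta_x=\min(f_{x-1},f_x,f_{x+1})$, and for now switch off the clock at $x$ at time $\beta_x$. Our aim is that, for some $t$, the final heights satisfy

$$
h_x\le t-1\ \text{ for all }x,\qquad h_x=t-1\ \text{ for }x\in M.\tag{15}
$$

Fix a multiple $\rho$ of $12$ with $\rho\ge36e^2(20+a)$. When treating an arc of $n$ sites, call a chain *long* if it has at least $\rho n/12$ events. By (10), a set of at most $n$ sites contains a long chain within a time $(20+a)n$ with probability at most $1/4$.

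For an arc $I$ that meets $M$, define

$$
\theta_I=\min_{x\in I}\beta_x-20|I|,\qquad t_I=t-1-\rho(|I|-1).
$$

Call $I$ *ready* if the sites flanking it have no events after $\theta_I$, and the largest height on $I$ and its flanks at time $\theta_I$ is $t_I$. To begin, remove one site outside $M$ from the ring and call the remaining arc $I_0$. Shift $f$ so that $\theta_{I_0}=0$, and choose $t$ so that $t_{I_0}$ is the largest initial height. Keeping the removed site silent makes $I_0$ ready, and has probability at least $e^{-CL}$.

Given a ready arc $I$ with $n\ge2$ sites, we impose three requirements.

(a) Between $\theta_I$ and $\theta_I+5n$, the rays from a site of height $t_I$ cover $I$, and $I$ contains no long chain. By Markov's inequality and the choice of $\rho$, this has probability at least $1-1/5-1/4$. Afterward all heights in $I$ lie between $t_I$ and $t_I+\rho n/12$.

(b) Choose a site of $I\setminus M$ nearest to the middle of $I$, and keep it silent from then on. This has probability at least $e^{-(20+a)n}$. Since minima are never adjacent, the site splits $I$ into two arcs of at most $2n/3$ sites each, one possibly empty. They now evolve independently.

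(c) Let $J$ be either arc. If $J$ misses $M$, require that it contain no long chain from time $\theta_I+5n$ until its clocks are switched off. Its heights then stay at most $t_I+\rho n/6\le t-1$. If $J$ meets $M$, choose $x\in J\cap M$ and consider the interval from $\theta_I+5n$ to $\theta_J$. Its length $D$ lies between $n$ and $(20+a)n$. During this interval keep $x\pm1$ silent, allow no long chain in the rest of $J\setminus\{x\}$, and give $x$ exactly

$$
m=t_J-\max(h_{x-1},h_x,h_{x+1})
$$

events, with the heights read at the start of the interval. We have $\rho n/3\le t_J-t_I\le\rho n$, so $1\le m\le\rho n$ by (a). The probability of exactly $m$ events is $e^{-D}D^m/m!\ge e^{-D}\rho^{-\rho n}$. At time $\theta_J$ the site $x$ has height $t_J$, while the other heights on $J$ and its flanks are at most $t_I+\rho n/6<t_J$. Thus $J$ is ready.

We continue until each ready arc is a single minimum. That site has height $t-1$, and we keep it silent for its remaining $20$ time units. This achieves (15).

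The requirements concern disjoint portions of the clocks, and each is specified by the earlier ones. Their joint probability is therefore at least $\exp(-C\sum_I|I|)$, where the sum is over ready arcs. The ready arcs containing a site $x$ have at least $1+d(x)$ sites, and each is at most $2/3$ as long as the preceding one. By (14),

$$
\sum_I|I|\le\sum_x\Big(1+\log_{3/2}\frac{L}{1+d(x)}\Big)\le CL\big(S(f)+1\big).
$$

Now restore the clocks. Require that each site $x$ have no event in $[\beta_x,f_x)$ and at least one in $[f_x,f_x+\epsilon)$. This is independent of the construction and has probability at least $[e^{-a}(1-e^{-\epsilon})]^L$.

Since $\beta_x\le f_{x\pm1}$, no restored event alters the depth of an event at $x$ before $\beta_x$. At a minimum of $f$, the first restored event precedes those of both neighbors, so its depth is $t$ by (15). At any other site, the first restored event follows that of a lower neighbor, so by induction its depth exceeds $t$. Hence $f_x\le\tau_x(t)<f_x+\epsilon$ for every $x$. The construction takes simulated time $O(L)$, and (8) gives (3).

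Finally we prove Theorem 3. The idea is that a single overloaded site can supply a hillside of slope less than one with minima. Fix an integer $q\ge9/(1-s)$ and put $\Delta=\lceil L^{3/4}\rceil$. Label the sites $0,\dots,L-1$, and let $A=\{1,\dots,L-2\}$.

Consider a modified process in which site $L-1$ is silent and site $0$ has rate $q$. Start (7) from $h_0=0$, with all other heights $-\infty$. Let $\tau_x(t)$ be the first time that $h_x\ge t$, and let $\mu_x(t)$ be its mean. For $t\ge1$ and $x\le y$ in $A$,

$$
\mu_x(1)=x,\qquad \mu_x(t+m)\le\mu_x(t)+\frac mq,\qquad \mu_y(t)\le\mu_x(t)+y-x.\tag{16}
$$

The first and third relations follow by using rays. The second holds because, after $m$ events at site $0$, the heights dominate the initial state raised by $m$. We consider only $t\le23qL$, for which $\mu_x(t)\le24L$.

The times $\tau_x(t)$ are concentrated, by an argument of Aldous [14] in the exponential form used by Sudijono [9]. Let $U(h)$ be the mean remaining time from the state $h$. Let $\delta_y$ be the decrease of $U$ caused by an event at a site $y$ with rate $q_y\ge1$. Monotonicity gives $\delta_y\ge0$, and conditioning on the first event gives $\sum_yq_y\delta_y=1$. Thus $\delta_y\le1$, and $e^{-\lambda\delta_y}-1+\lambda\delta_y\le\lambda^2\delta_y$ for $|\lambda|\le1$. It follows that $\exp\{\lambda[\theta+U(h(\theta))]-\lambda^2\theta\}$ is a supermartingale up to time $\tau_x(t)$. Taking $\lambda=\pm L^{-1/2}$ gives, for large $L$,

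$$
\Pr\big(|\tau_x(t)-\mu_x(t)|>\Delta\big)\le2e^{24-L^{1/4}/2}.
$$

With probability tending to one, the following statements therefore all hold in the time interval $[0,25L]$.

- Every $\tau_x(t)$ under consideration is within $\Delta$ of its mean.
- Every chain in $A$ with $m$ events lasts at least $m/9-\Delta$.
- Every chain in $A$ from $x$ to $y>x$ lasts at least $y-x-\Delta$.
- No chain has $250qL$ events.

The second statement follows from (10), since $3e<9$, by a union bound over $m\ge9\Delta$ and integer starting times. For the third, a chain starting at $(x,\theta)$ arrives no earlier than the ray from $(x,\lfloor\theta\rfloor)$, and $\Pr(\Gamma_m\le m-u)\le e^{-u^2/(2m)}$. The fourth follows from (10) with $D$ replaced by $qD$. Call the intersection of the four statements $G$.

On $G$, take a longest chain from the initial state to the event at $y$ with time $\tau_y(t)$. Suppose it has $m$ events after its last visit to a site $x<y$. That visit has depth at least $\max(t-m,1)$, so by (16) its time is at least $\mu_x(t)-m/q-\Delta$. The rest of the chain lasts at least $\max(y-x,m/9)-\Delta$. Since $1-9/q\ge s$, we obtain the deterministic inequality

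$$
\mu_y(t)-\mu_x(t)\ge s(y-x)-3\Delta.\tag{17}
$$

Put $F_y=\max_{1\le x\le y}[\mu_x(t)+s(y-x)]$. By (16) and (17), $F$ has increments in $[s,1]$ and is within $3\Delta$ of $\mu(t)$. On $G$, the horizon on $A$ is thus within $4\Delta$ of a ramp.

To locate the minima, let $B=88q\Delta$. Consider $N=\lceil L/(4\Delta)\rceil$ consecutive blocks of $B$ steps, starting at $t=1$. They end between $22qL$ and $23qL$. By (10), a chain of $22qL$ events before time $2.2L$ has vanishing probability. Hence $\mu_x$ is at least $2L$ at the end of the last block, while $\mu_x(1)\le L$.

The blocks in which $\mu_x$ grows by at most $2\Delta$ account for at most $L/2+2\Delta$ of this rise. By (16), no block contributes more than $88\Delta$. For each $x$, at least $N/45$ blocks therefore contribute more than $2\Delta$. Averaging over $x$, we find a $t$ for which

$$
M=\{x\in A:\ \mu_x(t+B)-\mu_x(t)>2\Delta\}
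$$

has at least $|A|/45$ sites. On $G$, each site of $M$ has an event with depth in $[t,t+B)$. Tracing its chain back to depth $t$ gives a local minimum of $\tau(t)$ within distance $B$. Thus $\tau(t)\in E$ on $G$, and the sum in (5) is at least $|M|\ln(|A|/B)\ge cL\ln L$.

It remains to realize this in the original process. Spread the largest height over the ring as in (a). Then give site $0$ a burst of $(250q+\rho)L$ events in time $L$, with silent neighbors and no long chain elsewhere, as in (c). With probability at least $e^{-CL}$, site $0$ now leads all other heights by $250qL$.

During the next $25L$ time units, silencing site $L-1$ has probability $e^{-25L}$. On $G$, the likelihood ratio of rate $1$ to rate $q$ at site $0$ is at least $q^{-250qL}$. Also on $G$, no chain is long enough to make up the lead of site $0$. The depths above its starting height therefore agree with those of the modified process, up to a shift. Equation (8) gives $\pi(E)\ge e^{-CL}$, which proves Theorem 3.

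In summary, for steep time horizons with local slopes bounded above and away from zero, the logarithm of the steady-state weight is set by the entropy of the spacings between the working PEs. No Hamiltonian with summable interactions and no local functional of the slope can reproduce these weights. The estimate behind this result holds for every slope above one and fails for every slope below one. We have not treated the critical slope itself or found matching constants in (3) and (4). Our results concern large deviations, so they are consistent with the EW description of typical fluctuations and with the scalability found in Ref. [2]. They show that this description cannot be completed to an exact local one.
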